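# Faster than enumeration: robust two-stage matchings, flows, and matroid parity with few scenarios and small costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under consistent selection constraints, a robust two-stage problem asks for one solution per scenario such that all solutions agree on $p$ fixed elements and the largest cost is minimum. If the second stage is easy, the problem can be solved by trying all $2^p$ binary first-stage decisions.

We beat this enumeration by an exponential factor for every constant number $k$ of scenarios and polynomially bounded integer costs. The result holds for linear matroid parity over finite fields. It also holds for perfect $b$-matchings and flows on arbitrary graphs whose fixed edges have capacity one. With costs in $\{0,\dots,W\}$, our randomized algorithm solves an instance $\mathcal I$ in time $2^{(1-\varepsilon_k)p}(|\mathcal I|W)^{O(1)}$, where $\varepsilon_k=2^{-65k-16}$. The size of the second stage enters only the polynomial factor. For arbitrary nonnegative integer costs, we obtain a $(1+\eta)$-approximation with $1/\eta$ in place of $W$. The main tool is a deterministic algorithm that sums the determinants of a matrix pencil with bounded-rank coefficients over the Boolean cube exponentially faster than term by term.

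*Keywords:* robust two-stage, consistent selection constraints, exact exponential algorithms, perfect $b$-matching, linear matroid parity

## 1. Introduction

Two-stage robust optimization separates the decisions that are taken before uncertain data become known from those that can wait. With an explicit list of scenarios and an easy second stage, a single first-stage decision can be evaluated in polynomial time. The difficulty lies in the number of such decisions, since $p$ binary choices give $2^p$ candidates.

Büsing and Schmitz [4] study this situation under discrete demand uncertainty. In their Rob2S≡ model, the solutions of all scenarios must agree on a set of fixed elements and may differ on the remaining free elements. Their general algorithm enumerates the decisions on the fixed elements [4, Lemma 3.1]. For perfect $b$-matchings, they show that feasibility is strongly $\mathcal{NP}$-complete with only two scenarios [4, Theorem 6.1]. Their other algorithms need special graphs or demands, and they leave exact algorithms for future work. This raises a basic question: does an exact algorithm have to inspect essentially all first-stage decisions?

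The obstacle is that the free part of the graph can be much larger than $p$. Changing one fixed edge may reroute an alternating path through the whole graph, so every scenario imposes a global condition on the first stage. We show that enumeration can nevertheless be beaten if the number of scenarios is constant and the costs are small integers.

Our contribution has three parts. First, for every constant $r$, we compute
$$\sum_{x\in\{0,1\}^n}\det\Big(M_0+\sum_{i=1}^n x_iM_i\Big),\qquad \operatorname{rank}M_i\le r\ \ (1\le i\le n),$$
over any sufficiently large field with $2^{(1-2^{-O(r)})n}$ operations, up to a polynomial factor. This also improves on enumeration for the intersection of any constant number of linear delta-matroids over a common finite field. Second, we derive a randomized algorithm for the Rob2S≡ version of weighted linear matroid parity over finite fields. Its running time is $2^{(1-\varepsilon_k)p}$ times a polynomial in the input size and the largest cost. Third, we transfer this bound to perfect $b$-matchings and flows with unit capacities on the fixed edges. The graph is arbitrary, and the demands and free capacities may be encoded in binary. The constant $\varepsilon_k$ is very small, so these are results on worst-case complexity rather than practical methods.

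Section 2 discusses earlier work, and Section 3 states the model and the main theorem. Section 4 treats sums of determinants. Sections 5 and 6 apply the result to matroid parity and to matchings and flows. Section 7 lists what remains open.

## 2. Related work

Consistency constraints between demand scenarios were introduced for flows by Büsing, Koster, and Schmitz [2, 3] and extended to other problems in [4]. For a constant number of fixed elements and a totally unimodular matrix, these papers use enumeration or integer programming in fixed dimension. Lassota and Ligthart [15] show that matching programs are fixed-parameter tractable in the number of additional columns. General exact methods for binary two-stage robust problems are studied, for example, by Kämmerling and Kurtz [13]. We know of no earlier bound $c^p|\mathcal I|^{O(1)}$ with $c<2$ for robust perfect matchings, even for feasibility with two scenarios.

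The closest combinatorial results concern matroid intersection. A common base of a constant number of linear matroids on $n$ elements can be found in time $O(c^n)$ with $c<2$, by combining determinantal sieving [8] with monotone local search [11]. This is noted by Doron-Arad, Kulik, and Shachnai [7], who also prove that three matroids given by oracles need $2^{n-o(n)}$ queries. Monotone local search requires an algorithm that is single-exponential in the cardinality of the solution. Matchings lead to delta-matroids instead, and Eiben, Koana, and Wahlström [9] show that intersecting three linear delta-matroids is W[1]-hard for this parameter. Their algorithms parameterized by rank do not improve on enumeration when the rank is $n$.

Sums of products of principal minors are the normalizing constants of products of determinantal point processes. They are #P-hard for two factors, and Ohsaka and Matsuoka [17] give algorithms for small rank or treewidth. For the related fermionants over small fields, Björklund, Kaski, and Williams [1] save a factor that is exponential in roughly $\sqrt n$.

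In 2026, the $2^n$ barrier was broken for directed Hamiltonicity [14], for counting Hamiltonian cycles [10], and for the permanent [22]. The refutation of the exponential time hypothesis has also produced subexponential algorithms for sparse constraint satisfaction and the traveling salesperson problem [23, 24]. Those bounds are measured in the total number of variables or vertices. In our setting, this number includes the second stage, and we know of no way to derive a bound in $p$ alone from them.

Several ingredients of our proofs come from earlier work. Covering the cube by neighborhoods of codewords goes back to satisfiability algorithms [6]. Splitting variables into three groups and multiplying matrices is the method of Williams [21]. Fan and Kang [10] exploit that only small minors contribute to a low-rank update, and our polynomial-space variant (Lemma 4.4) uses this idea. The algebraic encoding of matroid parity is due to Lovász [16], with weights as in [5]. The step that connects these tools is the compression to pairwise matrices and their separation in Lemmas 4.2 and 4.3.

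## 3. Problem formulation

We write $[k]=\{1,\dots,k\}$. Let $U^{\mathrm{fix}}$ be a set of $p\ge1$ *fixed elements*. Each scenario $\lambda\in[k]$ has a ground set $U^\lambda\supseteq U^{\mathrm{fix}}$, whose other elements are called *free*. It also has a family $\mathcal F^\lambda\subseteq2^{U^\lambda}$ of feasible solutions, costs $c^\lambda:U^\lambda\to\{0,\dots,W\}$ with $W\ge1$, and a constant $o^\lambda\in\mathbb Z_{\ge0}$. For $S\subseteq U^{\mathrm{fix}}$, let
$$Q^\lambda(S)=\min\{o^\lambda+c^\lambda(F): F\in\mathcal F^\lambda,\ F\cap U^{\mathrm{fix}}=S\},$$
where $\min\emptyset=\infty$. The Rob2S≡ problem is
$$\min_{S\subseteq U^{\mathrm{fix}}}\ \max_{\lambda\in[k]}\ Q^\lambda(S).$$
A *robust solution* is a tuple of feasible solutions, one per scenario, with the same fixed part. In [4], only the families $\mathcal F^\lambda$ depend on the scenario. We need the slightly wider model in Section 6.

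We denote the encoding length of an instance $\mathcal I$ by $|\mathcal I|$. Our main result is the following theorem. The three problems are defined, and the theorem is proved, in Sections 5 and 6.

**Theorem 3.1.** *Consider the Rob2S≡ version of one of the following problems:*

- *weighted linear matroid parity over a finite field;*
- *minimum weight perfect $b$-matching with capacity one on the fixed edges;*
- *minimum cost integral flow with capacity one on the fixed arcs.*

*Let $\varepsilon_k=2^{-65k-16}$. There are randomized algorithms with success probability at least $2/3$ and the following guarantees.*

1. *An optimal robust solution is found, if one exists, in time $2^{(1-\varepsilon_k)p}(|\mathcal I|W)^{O(1)}$.*
2. *The same holds with space $(|\mathcal I|W)^{O(1)}$ if $\varepsilon_k$ is replaced by some $\varepsilon'_k\ge(2k)^{-O(k)}$.*
3. *For rational $\eta\in(0,1]$, a robust solution of cost at most $1+\eta$ times the optimum is found, if one exists, within either of these bounds with $W$ replaced by $1/\eta$.*

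*The algorithms never return an infeasible solution. The exponents of the polynomial factors do not depend on $k$.*

The directed simple path problem of [4] cannot be added to this list unless $\mathcal{NP}=\mathcal{RP}$. Its feasibility version is $\mathcal{NP}$-complete for $p=1$ and $k=2$ [4, Theorem 5.1].

## 4. Sums of determinants over first-stage decisions

This section contains the algebraic core of the paper. Section 4.1 defines the summation problem, and Section 4.2 gives two algorithms for it.

### 4.1. Notations and problem definition

For a matrix $B$, let $B[I,J]$ be the submatrix with rows $I$ and columns $J$. The empty matrix has determinant one, and $\mathrm{Id}$ denotes an identity matrix.

**Definition 4.1 (determinant sum).** *Let $M(x)=M_0+\sum_{i=1}^nx_iM_i$, where $M_0,\dots,M_n$ are $N\times N$ matrices over a field $\mathbb K$ and $\operatorname{rank}M_i\le r$ for all $i\in[n]$. We call $\sum_{x\in\{0,1\}^n}\det M(x)$ a determinant sum of rank $r$.*

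The matrix $M_0$ is unrestricted. We assume that $r\ge1$ and that $2N+1$ distinct elements of $\mathbb K$ are available. In this section, $O^*$ hides a polynomial in $n+N+r$ of absolute degree.

For square matrices $B_1,\dots,B_g$ of equal order, multilinearity in the rows and Laplace expansion give
$$\det(B_1+\dots+B_g)=\sum\pm\prod_{i=1}^g\det B_i[I_i,J_i].\tag{1}$$
The sum ranges over all ordered partitions $(I_1,\dots,I_g)$ of the rows and $(J_1,\dots,J_g)$ of the columns with $|I_i|=|J_i|$, where parts may be empty. We call such a pair of partitions a *pattern*. The sign depends only on the pattern.

### 4.2. Complexity

The aim of this section is the following theorem.

**Theorem 4.1.** *A determinant sum of rank $r$ can be computed deterministically*

1. *with $O^*(2^{(1-\alpha_r)n})$ field operations, where $\alpha_r=2^{-32r-16}$;*
2. *with $O^*(2^{(1-\beta_r)n})$ field operations while storing polynomially many field elements, where $\beta_r\ge(2r)^{-O(r)}$.*

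We partition the cube into cells in which few coordinates change, but many positions are available for each change. Expanding the determinant then costs a constant factor per change. The gain per change grows with the number of available positions and eventually outweighs this cost.

Let $E_1,\dots,E_\ell\subseteq[n]$ be disjoint *blocks* with $|E_j|=q_j-1$, where $q_j=2^{h_j}$ and $h_j\ge1$. The *cell* with center $x^0\in\{0,1\}^n$ consists of all points obtained from $x^0$ by flipping at most one coordinate in each block. Its points are indexed by
$$\omega\in\Omega=\prod_{j=1}^\ell(E_j\cup\{0\}),$$
where $\omega_j=0$ means that block $j$ is unchanged.

**Lemma 4.1.** *The cube $\{0,1\}^n$ can be partitioned into $2^n/\prod_jq_j$ cells. Their centers can be listed with polynomial delay and space.*

*Proof.* We use Hamming codes. Label the coordinates in $E_j$ by the nonzero vectors of $\mathbb F_2^{h_j}$. For a point $x$, let $\sigma_j(x)$ be the sum of the labels of all $i\in E_j$ with $x_i=1$. The centers are the points with $\sigma_j(x)=0$ for all $j$. They form a linear space over $\mathbb F_2$ and can be listed from a basis.

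Every point $x$ lies in exactly one of their cells. Indeed, the only way to reach a center with at most one flip per block is to flip the coordinate labeled $\sigma_j(x)$ in each block with $\sigma_j(x)\ne0$. Each cell has $\prod_jq_j$ points. ∎

Next, we remove the dependence on the large order $N$. Consider a family $(B(\omega))_{\omega\in\Omega}$ of matrices of order $r\ell$, where $r$ row and column indices belong to each block. We call the family *pairwise* if, for all $j,j'\in[\ell]$, the submatrix with the rows of block $j$ and the columns of block $j'$ depends only on $\omega_j$ and $\omega_{j'}$.

**Lemma 4.2.** *The sum of $\det M(x)$ over a cell is a linear combination of $N+1$ sums $\sum_{\omega\in\Omega}\det B(\omega)$ of pairwise families. The coefficients, and any single matrix $B(\omega)$, can be computed with polynomially many field operations.*

*Proof.* Let $x^0$ be the center. Flipping coordinate $i$ adds $(1-2x^0_i)M_i$ to the matrix. Write this matrix as $P_iR_i^T$ with $P_i,R_i\in\mathbb K^{N\times r}$, and set $P_0=R_0=0$. Define
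$$P(\omega)=(P_{\omega_1}\ \cdots\ P_{\omega_\ell}),\qquad R(\omega)=(R_{\omega_1}\ \cdots\ R_{\omega_\ell}).$$
The point $x$ indexed by $\omega$ satisfies $M(x)=M(x^0)+P(\omega)R(\omega)^T$.

The polynomial $\det(M(x^0)+\tau\,\mathrm{Id})$ is monic of degree $N$ in $\tau$. Among the $2N+1$ available field elements, we can therefore find $N+1$ values $\tau$ for which $H_\tau=M(x^0)+\tau\,\mathrm{Id}$ is invertible. For each of them, the matrix determinant lemma gives
$$\det(M(x)+\tau\,\mathrm{Id})=\det H_\tau\cdot\det B_\tau(\omega),\qquad B_\tau(\omega)=\mathrm{Id}+R(\omega)^TH_\tau^{-1}P(\omega).$$
The submatrix of $B_\tau(\omega)$ for blocks $j,j'$ is $R_{\omega_j}^TH_\tau^{-1}P_{\omega_{j'}}$, plus the identity if $j=j'$. Hence the family is pairwise.

The sum of $\det(M(x)+\tau\,\mathrm{Id})$ over the cell is a polynomial of degree at most $N$ in $\tau$. Interpolation recovers its value at $\tau=0$. ∎

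The following lemma sums a pairwise family by matrix multiplication.

**Lemma 4.3.** *Suppose that there are $s$ blocks, where $s$ is divisible by three, and that $q_j=2^h$ for all $j$. For a pairwise family, $\sum_\omega\det B(\omega)$ can be computed with $O^*(4^{rs}\,7^{hs/3})$ field operations.*

*Proof.* Divide the blocks into three groups of equal size, indexed modulo three. Let $\omega^i$ be the part of $\omega$ in group $i$, and let $D_i$ be the set of matrix indices of this group. Let $B_i$ agree with $B$ on
$$(D_i\times D_i)\cup(D_i\times D_{i+1})\cup(D_{i+1}\times D_i)$$
and be zero elsewhere. Then $B=B_1+B_2+B_3$, and $B_i$ depends only on $\omega^i$ and $\omega^{i+1}$.

We apply (1). A pattern can contribute only if $I_i,J_i\subseteq D_i\cup D_{i+1}$ for all $i$. Thus each of the $rs$ rows and $rs$ columns has two admissible parts. This leaves at most $4^{rs}$ patterns, and their list does not depend on $\omega$.

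Fix one such pattern. Define three square matrices of order $2^{hs/3}$ by
$$\Gamma_i[\omega^i,\omega^{i+1}]=\det B_i(\omega^i,\omega^{i+1})[I_i,J_i].$$
Up to the sign of the pattern, its total contribution is
$$\sum_{\omega^1,\omega^2,\omega^3}\Gamma_1[\omega^1,\omega^2]\,\Gamma_2[\omega^2,\omega^3]\,\Gamma_3[\omega^3,\omega^1]=\operatorname{tr}(\Gamma_1\Gamma_2\Gamma_3).$$
Building the matrices takes $O^*(4^{hs/3})$ operations. Strassen's algorithm [20] multiplies matrices of order $2^a$ over any field with $O(7^a)$ operations. Hence each pattern takes $O^*(7^{hs/3})$ operations. ∎

The matrices $\Gamma_i$ need exponential space. We can avoid them by using blocks of two different sizes.

**Lemma 4.4.** *Suppose that there are $s$ long blocks with $q_j=2^h$ and $hs$ short blocks with $q_j=2$. For a pairwise family, $\sum_\omega\det B(\omega)$ can be computed with $O^*((6h)^{2rs}\,2^{hs})$ field operations while storing polynomially many field elements.*

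*Proof.* Write $\omega=(\mu,\nu)$, where $\mu$ belongs to the long blocks and $\nu$ to the short blocks. Both parts have $2^{hs}$ possible values. Let $D_1$ and $D_2$ be the corresponding sets of matrix indices, so that $|D_1|=rs$ and $|D_2|=rhs$. Let $B_2$ agree with $B$ on $D_2\times D_2$ and be zero elsewhere, and set $B_1=B-B_2$. Then $B_2$ depends only on $\nu$.

Every nonzero term of (1) has the form
$$\pm\det B_1[D_1\cup I,D_1\cup J]\cdot\det B_2[D_2\setminus I,D_2\setminus J]$$
with $I,J\subseteq D_2$ and $|I|=|J|$. The rows of $B_1$ indexed by $I$ are supported on $D_1$. Hence the term vanishes unless $|I|\le rs$. The number of remaining patterns is at most
$$\Big(\sum_{i=0}^{rs}\binom{rhs}{i}\Big)^2\le(\mathrm eh)^{2rs}.$$

Fix $I$ and $J$. Split $\nu$ into the part $\nu'$ on the at most $2rs$ short blocks that own an index in $I\cup J$ and the remaining part $\nu''$. Since the family is pairwise, the first determinant depends only on $\mu$ and $\nu'$. Up to sign, the pattern therefore contributes
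$$\sum_{\nu'}\Big(\sum_\mu\det B_1[D_1\cup I,D_1\cup J]\Big)\Big(\sum_{\nu''}\det B_2[D_2\setminus I,D_2\setminus J]\Big).$$
Evaluating this expression as written needs at most $(4^{rs}+1)2^{hs}$ determinants and polynomial space. The claim follows from $2\mathrm e<6$. ∎

It remains to choose the block sizes.

*Proof of Theorem 4.1.* In both parts, we choose a number $s$ and use $O^*(2^{n-s})$ operations. If $s=0$, we sum term by term.

For the first part, set $h=32r+16$ and $s=3\lfloor n/(3\cdot2^h)\rfloor$. Choose $s$ disjoint blocks of size $2^h-1$. Since $(7/8)^{16}<1/8$, we have
$$4^{rs}\,7^{hs/3}\le2^{2rs}\,2^{hs}\,2^{-hs/16}=2^{hs-s}.$$
By Lemmas 4.1–4.3, each of the $2^{n-hs}$ cells takes $O^*(2^{hs-s})$ operations. The bound follows from $s\ge\alpha_rn-3$.

For the second part, let $h$ be the least positive integer with $2^h\ge2(6h)^{2r}$. Then $h=O(r\log(2r))$. Set $\beta_r=2^{-h-1}$ and $s=\lfloor\beta_rn\rfloor$. The blocks of Lemma 4.4 occupy $s(2^h-1+h)\le n$ coordinates. There are $2^{n-2hs}$ cells, and each takes $O^*(2^{2hs-s})$ operations by Lemmas 4.2 and 4.4. The cells can be processed one at a time. ∎

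We record two consequences outside robust optimization. A *linear delta-matroid* on $[n]$ is given by a skew-symmetric matrix $A$ and a set $T\subseteq[n]$. A set $S$ is feasible if the principal submatrix of $A$ on $S\triangle T$ is nonsingular.

**Corollary 4.1.** *For $n\times n$ matrices $A^1,\dots,A^k$ over a field with more than $2kn$ elements, the sum $\sum_{S\subseteq[n]}\prod_\lambda\det A^\lambda[S,S]$ can be computed with $2^{(1-\alpha_k)n}(kn)^{O(1)}$ field operations. Whether $k$ linear delta-matroids over a common finite field have a common feasible set can be decided in randomized time $2^{(1-\alpha_{k+1})n}|\mathcal I|^{O(1)}$.*

*Proof.* Let $x$ be the characteristic vector of $S$. Let $X^\lambda$ be the diagonal matrix with entries $x_i$ for $i\notin T^\lambda$ and $1-x_i$ for $i\in T^\lambda$. Then $\det(\mathrm{Id}-X^\lambda+X^\lambda A^\lambda)$ is the principal minor of $A^\lambda$ on $S\triangle T^\lambda$, and $x_i$ occurs in one row only. The block diagonal matrix formed from these $k$ matrices gives a determinant sum of rank $k$. Taking $T^\lambda=\emptyset$ proves the first claim.

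For the second claim, append a diagonal block with entries $1-x_i+x_iy_i$. This multiplies the term of $S$ by $\prod_{i\in S}y_i$. The sum is now a nonzero polynomial in $y$ exactly if a common feasible set exists. We evaluate it at a random point over a sufficiently large extension field. A nonzero polynomial of degree $d$ vanishes at a uniformly random point with coordinates in a set $\Sigma$ with probability at most $d/|\Sigma|$ [19]. ∎

## 5. Robust linear matroid parity problem under consistent selection constraints

We now turn Theorem 4.1 into an optimization algorithm. Section 5.1 defines the problem, and Section 5.2 proves the corresponding case of Theorem 3.1.

### 5.1. Notations and problem definition

Let $\mathbb F$ be an explicitly represented finite field. Suppose that every element $e$ of a ground set has two vectors $a_e,a'_e\in\mathbb F^d$. A set $F$ is a *parity base* if its $2|F|$ vectors form a basis of $\mathbb F^d$. We assume that $d$ is even, since otherwise no parity base exists. A parity base of minimum cost can be found in polynomial time [12].

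**Definition 5.1 (RobMP≡ problem).** *The RobMP≡ problem is the Rob2S≡ problem in which $\mathcal F^\lambda$ is the family of parity bases of given pairs of vectors in $\mathbb F^{d_\lambda}$, one pair for each $e\in U^\lambda$. The vectors may depend on the scenario.*

Common bases of two matroids of equal rank represented over $\mathbb F$ are a special case, obtained by placing $a_e$ and $a'_e$ in complementary subspaces. The problem thus includes representative multi-selections, spanning trees, and arborescences with an uncertain root. Throughout, let $m=\max_\lambda|U^\lambda|$.

### 5.2. Complexity

We first describe one scenario by a matrix and omit the index $\lambda$. Take indeterminates $t$ and $y_e$, and put $z_e=y_et^{c(e)}$. Let
$$Y=\sum_{e\text{ free}}z_e\big(a_e(a'_e)^T-a'_ea_e^T\big).$$
Let $A$ be the $d\times2p$ matrix whose columns are the vectors of the fixed elements. Let $X$ and $Z$ be the diagonal matrices of order $2p$ that have $x_e$ and $z_e$, respectively, in both positions of a fixed element $e$. Define
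$$T(x)=\begin{pmatrix}Y&A\\XZA^T&\mathrm{Id}-X\end{pmatrix}.$$
This matrix is affine in $x$, and each $x_e$ occurs in only two rows.

For a parity base $F$, let $\Delta_F\ne0$ be the determinant of its vectors, with $a_e$ directly followed by $a'_e$. It does not depend on the order of the pairs.

**Lemma 5.1.** *If $x$ is the characteristic vector of $S\subseteq U^{\mathrm{fix}}$, then*
$$\det T(x)=\Bigg(\sum_{F\in\mathcal F:\ F\cap U^{\mathrm{fix}}=S}\Delta_F\prod_{e\in F}z_e\Bigg)^2.\tag{2}$$

*Proof.* The two rows of a fixed element outside $S$ are unit vectors, so we can delete them together with the corresponding columns. Let $A_S$ consist of the columns of $A$ that belong to $S$. Extracting the row factors gives
$$\det T(x)=\prod_{e\in S}z_e^2\cdot\det\begin{pmatrix}Y&A_S\\A_S^T&0\end{pmatrix}.$$
If the columns of $A_S$ are dependent, both sides of (2) vanish.

Otherwise, we change the basis of $\mathbb F^d$ so that the columns of $A_S$ are the first $2|S|$ unit vectors. This multiplies both sides of (2) by the same nonzero square. The last determinant then equals $\det\bar Y$, where $\bar Y$ is the submatrix of $Y$ on the remaining $2j=d-2|S|$ coordinates.

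Let $\bar a_e,\bar a'_e$ be the projections onto these coordinates. The matrix $\bar Y$ is alternating, so its determinant is the square of its Pfaffian. Moreover,
$$\operatorname{Pf}\bar Y=\sum_{F'}\det(\bar a_e,\bar a'_e:e\in F')\prod_{e\in F'}z_e,$$
where $F'$ ranges over the sets of $j$ free elements. This is the identity underlying [16]. It follows over the integers, with indeterminate entries, by expanding $\frac1{j!}\big(\sum_ez_e\,\bar a_e\wedge\bar a'_e\big)^{\wedge j}$, and hence holds over every field. The determinant for $F'$ equals $\Delta_{S\cup F'}$ if $S\cup F'$ is a parity base, and zero otherwise. ∎

Let integer budgets $C^1,\dots,C^k$ be given. We say that $S$ *meets the budgets* if $Q^\lambda(S)\le C^\lambda$ for all $\lambda$. For a polynomial $g$ in $t$, let $L^\lambda(g)$ be the sum of its coefficients of degree at most $2(C^\lambda-o^\lambda)$. We combine the scenarios in the polynomial
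$$\Phi(y)=\sum_{x\in\{0,1\}^p}\ \prod_{\lambda=1}^kL^\lambda\big(\det T^\lambda(x)\big).\tag{3}$$

**Lemma 5.2.** *The term of $x$ in (3) is a nonzero polynomial if and only if the corresponding set $S$ meets the budgets. The polynomial $\Phi$ has degree at most $2km$, and it is nonzero if and only if some set meets the budgets.*

*Proof.* Different parity bases give different monomials in $y$ inside the square in (2). If $Q^\lambda(S)$ is finite, the lowest power of $t$ in $\det T^\lambda(x)$ therefore has exponent $2(Q^\lambda(S)-o^\lambda)$. Otherwise, the determinant is zero.

In this determinant, a monomial in $y$ determines the accompanying power of $t$. Hence coefficients of different powers of $t$ cannot cancel when they are added. It follows that $L^\lambda(\det T^\lambda(x))\ne0$ exactly if $Q^\lambda(S)\le C^\lambda$. A product of nonzero polynomials is nonzero, which proves the first claim.

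Every monomial in the term of $x$ has degree $2k$ in $y_e$ for $e\in S$, and degree zero in $y_e$ for $e\in U^{\mathrm{fix}}\setminus S$. Thus different terms of (3) cannot cancel either. The degree bound follows from (2). ∎

Set $N=\sum_\lambda(d_\lambda+2p)$ and $D=2mW$. We work in an extension $\mathbb K$ of $\mathbb F$ with more than $4km+2N+D$ elements. If $\mathbb F$ itself is too small, such an extension of size $(|\mathcal I|W)^{O(1)}$ can be constructed by exhaustive search.

**Lemma 5.3.** *Let $\gamma\in\{\alpha_{2k},\beta_{2k}\}$. Given values $y_e\in\mathbb K$, the sum (3) can be evaluated in time $2^{(1-\gamma/(2k))p}(|\mathcal I|W)^{O(1)}$. The same holds if some coordinates of $x$ are prescribed. For $\gamma=\beta_{2k}$, space $(|\mathcal I|W)^{O(1)}$ suffices.*

*Proof.* By (2), each determinant has degree at most $D$ in $t$. Choose distinct $t_0,\dots,t_D\in\mathbb K$. Applying $L^\lambda$ to the Lagrange basis gives coefficients $w_i^\lambda$ such that $L^\lambda(g)=\sum_iw_i^\lambda g(t_i)$ whenever $\deg g\le D$. Consequently,
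$$\Phi(y)=\sum_{i_1,\dots,i_k=0}^D\Big(\prod_{\lambda=1}^k w^\lambda_{i_\lambda}\Big)\sum_{x\in\{0,1\}^p}\det\operatorname{diag}\big(T^1(x)|_{t=t_{i_1}},\dots,T^k(x)|_{t=t_{i_k}}\big).$$
The block diagonal matrix has order $N$, and each $x_e$ occurs in $2k$ rows. Thus every inner sum is a determinant sum of rank $2k$.

If $(D+1)^k\le2^{\gamma p/2}$, we evaluate the inner sums one after another by Theorem 4.1. This takes time $2^{(1-\gamma/2)p}(|\mathcal I|W)^{O(1)}$.

Otherwise, we evaluate (3) term by term, using $k(D+1)$ determinants for each $x$. In this case $2^p<(D+1)2^{(1-\gamma/(2k))p}$, so the claimed bound holds again. Prescribing coordinates only reduces the number of variables in either method. ∎

These lemmas lead to the following budget test.

**Algorithm 5.1**

**Input:** RobMP≡ instance and budgets $C^1,\dots,C^k$

**Output:** Robust solution within the budgets, or "no"

**Method:**

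1. Choose the values $y_e$ independently and uniformly from a set of $4km$ elements of $\mathbb K$.
2. Evaluate (3). If the value is zero, return "no".
3. Prescribe the coordinates of $x$ one at a time, always keeping the restricted sum nonzero.
4. Let $S$ be the resulting set. For every scenario, return a cheapest parity base with fixed part $S$.

**Theorem 5.1.** *The statements of Theorem 3.1 hold for the RobMP≡ problem.*

*Proof.* If no set meets the budgets, Algorithm 5.1 returns "no". Otherwise, the value in Step 2 is nonzero with probability at least $1/2$, by Lemma 5.2 and the bound from [19] stated in Section 4.

Step 3 is possible because at least one half of a nonzero sum is nonzero. It ends with a nonzero term, so $S$ meets the budgets. For Step 4, delete the fixed elements outside $S$, pass to the quotient by the span of the vectors of $S$, and apply [12]. In total, the test uses $O(p)$ evaluations from Lemma 5.3.

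To optimize, we run a binary search for a common budget $C$ between $0$ and $\max_\lambda o^\lambda+mW$. We repeat each test often enough that all answers are correct with probability at least $2/3$. This adds a polynomial factor. Since $2k\le2^k$, we have
$$\frac{\alpha_{2k}}{2k}\ge2^{-65k-16},\qquad\frac{\beta_{2k}}{2k}\ge(2k)^{-O(k)}.$$
This proves the first two statements.

For the third statement, consider an integer $C\ge1$ and set $\kappa=\eta C/m$. We run the test with all constants $o^\lambda$ replaced by zero and with the costs and budgets
$$\tilde c^\lambda(e)=\min\{\lfloor c^\lambda(e)/\kappa\rfloor,\ \lfloor m/\eta\rfloor+1\},\qquad\tilde C^\lambda=\lfloor(C-o^\lambda)/\kappa\rfloor,$$
where the formula uses the original constants. Every robust solution of cost at most $C$ meets these budgets. Conversely, since $\tilde C^\lambda\le\lfloor m/\eta\rfloor$, a solution $F$ within budget contains no element of rounded cost $\lfloor m/\eta\rfloor+1$. Hence
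$$o^\lambda+c^\lambda(F)\le o^\lambda+\kappa\big(\tilde c^\lambda(F)+m\big)\le(1+\eta)C.$$
For $C=0$, we test exactly, using the original constants and the costs $\min\{c^\lambda(e),1\}$.

If the test fails at the upper end of the search range, we report infeasibility. Otherwise, binary search finds a value $C$ at which the test succeeds, such that $C=0$ or the test fails at $C-1$. If no test errs, the optimum is at least $C$, and the returned solution costs at most $(1+\eta)C$. All rounded costs are $O(m/\eta)$, which gives the claimed bounds. ∎

## 6. Robust minimum weight perfect $b$-matching problem under consistent selection constraints

In this section, we reduce matchings and flows to the RobMP≡ problem without increasing the number of fixed elements.

### 6.1. Notations and problem definition

Let $G=(V,E)$ be a loopless graph, possibly with parallel edges. Let $u:E\to\mathbb Z_{\ge1}$ be capacities and $c:E\to\{0,\dots,W\}$ be weights. For $b:V\to\mathbb Z_{\ge0}$, a *perfect $b$-matching* is an integer vector $f$ with $0\le f\le u$ whose values on the edges at each vertex $v$ sum to $b(v)$. Its weight is $c(f)=\sum_ec(e)f(e)$.

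**Definition 6.1 (RobPM≡ problem [4]).** *Given a set $E^{\mathrm{fix}}\subseteq E$ of $p$ fixed edges and scenarios $b^1,\dots,b^k$, find perfect $b^\lambda$-matchings $f^\lambda$ that agree on $E^{\mathrm{fix}}$ and minimize $\max_\lambda c(f^\lambda)$.*

The RobMCF≡ problem [2] is the analogous problem for integral flows in a capacitated digraph. There, $b^\lambda(v)\in\mathbb Z$ prescribes outflow minus inflow at $v$. Except in Corollary 6.1, fixed edges and arcs have capacity one.

### 6.2. Complexity

Large free capacities are handled by a standard proximity argument, which we include for completeness.

**Lemma 6.1.** *Let $f^0$ be a minimum weight perfect $b$-matching, and let $x\in\{0,1\}^{E^{\mathrm{fix}}}$. If $x$ extends to a perfect $b$-matching, then some minimum weight extension $f$ satisfies $\|f-f^0\|_\infty\le2p$.*

*Proof.* Among the minimum weight extensions, choose $f$ with $\|f-f^0\|_1$ minimum. Take $|f(e)-f^0(e)|$ copies of each edge $e$, and give them the sign of $f(e)-f^0(e)$. At every vertex, equally many positive and negative copies meet. Pairing them decomposes the copies into closed trails with alternating signs.

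If a trail leaves the same vertex twice with the same sign, we split it there into two closed alternating trails. Once no split is possible, each trail uses at most two copies of any edge.

Let $g$ be the signed incidence vector of one trail. Both $f^0+g$ and $f-g$ lie coordinatewise between $f^0$ and $f$, so both are perfect $b$-matchings. The optimality of $f^0$ gives $c(g)\ge0$. If the trail contained no fixed edge, then $f-g$ would be a minimum weight extension of $x$ closer to $f^0$.

Thus every trail contains a copy of a fixed edge. There are at most $p$ such copies and hence at most $p$ trails. The bound follows. ∎

**Lemma 6.2.** *Given a RobPM≡ instance with unit capacities on the fixed edges, we can in polynomial time either detect infeasibility or construct a RobMP≡ instance with the same $p$, $k$, and $W$ and the same functions $Q^\lambda$.*

*Proof.* Let $\mathbb F$ be the smallest prime field with more than $4p|E|$ elements. We treat each scenario separately. Compute a minimum weight perfect $b^\lambda$-matching $f^0$, which is possible in polynomial time [18]. If none exists, the instance is infeasible.

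For a free edge, set
$$\ell(e)=\max\{0,f^0(e)-2p\},\qquad\bar u(e)=\min\{u(e),f^0(e)+2p\}.$$
For a fixed edge, set $\ell(e)=0$ and $\bar u(e)=1$. By Lemma 6.1, imposing $\ell\le f\le\bar u$ does not change $Q^\lambda$. Put $o^\lambda=c(\ell)$ and
$$\bar b(v)=b^\lambda(v)-\sum_{e\ni v}\ell(e)=\sum_{e\ni v}\big(f^0(e)-\ell(e)\big).$$
Then $0\le\bar b(v)\le2p\deg(v)$.

The ground set $U^\lambda$ contains $\bar u(e)-\ell(e)\le4p$ copies of each edge $e$, each of cost $c(e)$. The single copy of a fixed edge is the corresponding fixed element. Assign distinct values $\xi\in\mathbb F$ to the copies. We work in the space $\bigoplus_{v\in V}\mathbb F^{\bar b(v)}$. For each of its two ends $v$, a copy receives the vector $(1,\xi,\dots,\xi^{\bar b(v)-1})$ in the summand of $v$. If $\bar b(v)=0$, this is the zero vector.

By the Vandermonde determinant, a set of copies is a parity base exactly if it has $\bar b(v)$ copies at every vertex $v$. Adding $\ell$ to the multiplicities therefore maps the parity bases onto the perfect $b^\lambda$-matchings with $\ell\le f\le\bar u$. This map preserves the fixed part and, with the constant $o^\lambda$, the cost. ∎

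We can now complete the proof of the main theorem.

**Theorem 6.1.** *The statements of Theorem 3.1 hold for the RobPM≡ and RobMCF≡ problems with unit capacities on the fixed edges and arcs.*

*Proof.* For matchings, combine Lemma 6.2 with Theorem 5.1.

For flows, let $L$ be the sum of all capacities plus $\max_{\lambda,v}|b^\lambda(v)|$. Replace each vertex $v$ by vertices $v^+$ and $v^-$ with degree requirements $L$ and $L-b^\lambda(v)$. Join them by a free edge of capacity $L$ and weight zero. Replace each arc $(v,w)$ by an edge $\{v^+,w^-\}$ with the same capacity, cost, and type.

The requirement at $v^+$ forces the edge $\{v^+,v^-\}$ to carry $L$ minus the outflow of $v$, which lies between $0$ and $L$. The requirement at $v^-$ then says that outflow minus inflow equals $b^\lambda(v)$. Hence robust flows correspond to robust perfect $b$-matchings of the same cost. ∎

For larger capacities on the fixed edges, enumeration has more candidates to inspect. We still save a factor that is exponential in $p$ for constant $k$.

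**Corollary 6.1.** *With arbitrary positive capacities, the RobPM≡ and RobMCF≡ problems can be solved with probability at least $2/3$ in time*
$$(1-\varepsilon_k/3)^p\prod_{e\text{ fixed}}(u(e)+1)\cdot(|\mathcal I|W)^{O(1)}.$$

*Proof.* The reduction from flows to matchings works for all capacities, so we consider matchings. For each fixed edge, partition $\{0,\dots,u(e)\}$ into pairs of consecutive integers and at most one singleton. Enumerate one part per fixed edge. Subtract the smallest value of that part from the degree requirements at both ends, and discard the choice if a requirement becomes negative. The subtracted weight is the same in all scenarios.

An edge with a pair now has capacity one, and an edge with a singleton disappears. We solve each resulting instance by Theorem 6.1, or directly if no fixed edge remains, and return the best solution. It suffices that the run containing an optimal solution succeeds.

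Up to the polynomial factor, the total time is a product over the fixed edges in which a pair contributes $2^{1-\varepsilon_k}$ and a singleton contributes one. Pairs cover at least two thirds of the $u(e)+1$ values, and $1-2^{-\varepsilon_k}\ge\varepsilon_k/2$. The factor of $e$ is therefore at most $(u(e)+1)(1-\varepsilon_k/3)$. ∎

## 7. Conclusion

For a constant number of scenarios and polynomially bounded integer costs, the enumeration of binary first-stage decisions is not optimal. A randomized algorithm saves an exponential factor for perfect $b$-matchings and flows on all graphs, and for linear matroid parity over finite fields. The saving persists in polynomial space. The proof uses only that each first-stage decision changes a determinant by a matrix of bounded rank.

Three questions remain open. First, we do not obtain time $2^{o(p)}|\mathcal I|^{O(1)}$, which the recent subexponential algorithms for sparse problems make a natural goal. Second, our saving decreases exponentially with $k$, and we do not know whether it can be made independent of $k$. Third, for costs encoded in binary we obtain only an approximation scheme, and an exact algorithm that beats enumeration in this case is still missing.
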